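\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{question}{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\Oc}{\mathcal O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\ind}{ind}

\title{\LARGE\bf Barriers Localize Brockett's Obstruction: Controllability and\\
Coron's Condition Do Not Imply Dynamic Stabilizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
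\maketitle

\begin{abstract}
Brockett's necessary condition, its refinement by Coron, and their recent analogues for control barrier functions (CBFs) all count the zeros of a perturbed closed-loop vector field. We show that this count can be localized to regions bounded by non-strict barriers that the system can cross in only one direction. This gives new necessary conditions for safety and stabilization by continuous, time-invariant, finite-dimensional controllers, when the certified set is compact and convex in the controller state. The conditions can rule out safe sets of Euler characteristic zero. We use them to answer a question of Coron in the negative. A polynomial system in the plane is small-time locally controllable, satisfies Coron's condition, and has both a quadratic control Lyapunov function and a continuous time-periodic stabilizer, yet no continuous time-invariant dynamic controller of any finite order stabilizes it. The example persists under smooth perturbations of order eleven, and gives single-input control-affine counterexamples in every dimension $n\geq 3$.
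\end{abstract}

\section{Introduction}
A control barrier function (CBF) certifies that a set of states can be made forward invariant \cite{ames}, much as a control Lyapunov function certifies that an equilibrium can be stabilized. Before searching for such a certificate and a continuous controller to go with it, one would like to know whether the search can succeed. For a controllable system, the known reasons for failure are topological.

The first of these is due to Brockett \cite{brockett}: a continuously stabilizable system must be able to produce every small velocity. Coron strengthened this to a condition on homology and stable homotopy groups \cite{coron90}. Kvalheim and Koditschek extended Brockett's condition to compact sets of nonzero Euler characteristic and to safety \cite{kk}, and Kvalheim gave a homotopy condition for general compact sets \cite{kvalheim}. Recently, de Sa and Ames derived Brockett-like conditions for CBFs \cite{desa}. They dispense with unique integrability, and they treat non-strict barrier inequalities by perturbing in the outward direction only. Further refinements and comparisons appear in \cite{cj,jsj}. The arguments behind these results use the zeros of a vector field over a whole neighborhood of the target, or the homotopy class of the field away from its zeros.

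How close are such conditions to being sufficient? Static feedback is known to be strictly weaker than dynamic feedback, in which the controller has internal states \cite{coronpraly}. At the other extreme, time-periodic feedback escapes the conditions entirely: for analytic systems of dimension at least four, a continuous form of small-time controllability is enough \cite{coron95}. Time-invariant dynamic feedback lies between the two, and Coron's condition is still necessary for it. Coron asked whether, for analytic systems, his condition and small-time controllability together are also sufficient \cite{coron99}, \cite[Ch.~11]{coronbook}. We know of no earlier answer.

In this work, we show that the answer is no. The counterexample is
\begin{align}
    \dot x = u^3, \qquad \dot y = xu^2 + u^6 + y^2 - x^7. \label{eq:intro}
\end{align}
It fails a new necessary condition, which comes from applying the one-sided perturbations of \cite[Thm.~3]{desa} to barriers other than the one defining the target. Even a small-time controllable system can have pieces of hypersurface, ending at the target, that it crosses in only one direction. We call a region bounded by such pieces a \textit{gate}. We prove that the zeros of a perturbed closed loop inside a gate have a total index that depends only on the gate and the target. For \eqref{eq:intro}, Brockett's condition holds, but for one family of perturbations all of the zeros lie in a gate whose index is zero.

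The localized conditions contain the small-perturbation conditions \cite[Thms.~4, 5]{desa} as a special case. They extend those conditions to dynamic controllers whose certified set is convex in the controller state, and they can be informative when the safe set has Euler characteristic zero. The topological tools are classical. Gates are a control-theoretic version of the polyfacial sets of Wa\.zewski \cite{wazewski}, and we count zeros with the Conley index \cite{conley,mccord}, which has been applied to asymptotic stability before \cite{moulay}.

The paper is organized as follows. Section~\ref{sec:prelims} fixes the class of controllers and states Coron's question. Section~\ref{sec:zeros} counts the zeros of a vector field in a gate. Section~\ref{sec:obstructions} turns this count into necessary conditions and gives first examples. Section~\ref{sec:main} treats \eqref{eq:intro} and compares our conditions with the earlier ones. Section~\ref{sec:conclusion} concludes.

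\section{Preliminaries}\label{sec:prelims}
Throughout, \textit{smooth} means $C^\infty$, and $\M$ is a smooth manifold without boundary, with a fixed Riemannian metric. Vector fields are continuous unless stated otherwise, and are not assumed to be uniquely integrable. Asymptotic stability is local and refers to all solutions.

\subsection{Control Systems \& Dynamic Controllers}
As in \cite{desa}, a \textit{control system} $\Sigma = (\U,\M,F)$ consists of an input set $\U$, a state space $\M$, and dynamics $F(p,u)\in T_p\M$.

\begin{defn}\label{defn:controller}
A \textit{dynamic controller} of order $k\geq 0$ is a pair of maps $\kappa:\D\to\U$ and $G:\D\to\R^k$, defined on an open set $\D\subseteq\M\times\R^k$, for which the \textit{closed-loop vector field}
\begin{align}
    X_{(p,z)} = \big(F(p,\kappa(p,z)),\, G(p,z)\big)
\end{align}
is continuous. A controller of order zero is \textit{static}.
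\end{defn}

Such controllers are time-invariant. A point $p^*$ is \textit{dynamically stabilizable with inputs in $\U$} if $(p^*,0)$ is an asymptotically stable equilibrium of some closed loop. A smooth Euclidean system $\dot p = f(p,u)$ with $f(0,0)=0$ is \textit{dynamically stabilizable} if this holds for $p^*=0$ with $\kappa$ continuous and $\kappa(0,0)=0$. In that case, after shrinking $\D$, the origin is dynamically stabilizable with inputs in any given neighborhood of $0$.

\subsection{Barrier \& Lyapunov Certificates}
The following definition lets us treat safety and stabilization together.

\begin{defn}\label{defn:cert}
A compact set $\A\subseteq\M$ is \textit{certifiable} for $\Sigma$ if there are a dynamic controller, with closed loop $X$, and a function $h\in C^\infty(\D)$ for which:
\begin{enumerate}
    \item The set $\tilde\A = h^{-1}(\R_{\geq0})$ is compact and projects onto $\A$, and each fiber $\{z : (p,z)\in\tilde\A\}$ is convex.
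    \item $dh\,X>0$ on $\D\setminus\tilde\A$.
\end{enumerate}
\end{defn}

Recall that a smooth function $h$ with zero as a regular value is a \textit{CBF} with safe set $\C=h^{-1}(\R_{\geq 0})$ if $\sup_{u\in\U}dh_pF(p,u)\geq-\alpha(h(p))$ on $\C$, for some extended class $\mathcal K_\infty$ function $\alpha$. It is a \textit{strict CBF} if the inequality is strict. Definition~\ref{defn:cert} covers three familiar cases.
\begin{enumerate}
    \item \underline{CBF on a neighborhood}: $\C$ is compact, and a continuous closed loop satisfies $dh\,X\geq-\alpha(h)$ on a neighborhood of $\C$. Then $\C$ is certifiable, because $-\alpha(h)>0$ outside $\C$.
    \item \underline{Strict CBF}: $\C$ is compact, and a continuous closed loop satisfies $dh\,X>-\alpha(h)$ on $\C$. Then $dh\,X>0$ near $\partial\C$, so $\C$ is certifiable.
    \item \underline{Stabilization}: $p^*$ is dynamically stabilizable with inputs in $\U$. By Kurzweil's theorem \cite{kurzweil}, an asymptotically stable equilibrium of a continuous vector field has a smooth, positive definite local Lyapunov function $V$ with $dV\,X<0$ away from the equilibrium. Taking $h=-V$ shows that $\{p^*\}$ is certifiable.
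\end{enumerate}
The convexity requirement is automatic for static controllers and for stabilization. It also holds for barriers of the backstepping form $h_0(p)-\norm{z-\zeta(p)}^2$. It excludes controllers that carry a clock which never stops.

\subsection{Brockett's \& Coron's Necessary Conditions}
Let $f:\R^n\times\R^m\to\R^n$ be smooth, with $n\geq2$ and $f(0,0)=0$. \textit{Brockett's condition} requires that $f$ map every neighborhood of $(0,0)$ onto a neighborhood of $0$. \textit{Coron's condition} requires that, for all small $\epsilon>0$, the map
\begin{align}
    f:\{(p,u): \norm p<\epsilon,\ \norm u<\epsilon,\ f(p,u)\neq0\}\longrightarrow\R^n\setminus\{0\} \label{eq:coron}
\end{align}
be surjective on stable homotopy groups in degree $n-1$. Both conditions are necessary for dynamic stabilizability \cite[Ch.~11]{coronbook}.

We will verify something stronger. Say that $f$ satisfies the \textit{index condition} if there is a continuous static feedback $\kappa$, with $\kappa(0)=0$, for which $p\mapsto f(p,\kappa(p))$ has an isolated zero of index $(-1)^n$ at the origin. The graph of $\kappa$ over a small sphere is then sent by \eqref{eq:coron} to a generator of $\pi_{n-1}(\R^n\setminus\{0\})$, so Coron's condition holds. By degree theory, so do Brockett's condition, its version with non-constant perturbations \cite{kk}, and the homotopy condition of \cite{kvalheim}.

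We also use a strong form of controllability.

\begin{defn}\label{defn:stlc}
The system $\dot p=f(p,u)$ is \textit{continuously small-time locally controllable} if, for every $T>0$, there is a continuous map $(p,q)\mapsto u_{p,q}\in C^0([0,T],\R^m)$, defined near $(0,0)$, such that $u_{0,0}=0$ and $u_{p,q}$ steers $p$ to $q$ in time $T$.
\end{defn}

This implies ordinary small-time local controllability with small inputs. Taking $q=0$, it also implies that the origin is continuously reachable in small time in the sense of \cite{coron95}.

\begin{question}[Coron]
Suppose $f$ is analytic, satisfies Coron's condition, and is small-time locally controllable, or even continuously so. Must it be dynamically stabilizable?
\end{question}

\section{The Zeros of Vector Fields in a Gate}\label{sec:zeros}
The Poincar\'e--Hopf theorem counts the zeros of a vector field in a set that trajectories only enter. We need to count them in a part of that set which trajectories may also leave.

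\subsection{Ideas from Topology}

\subsubsection{Index}
Let $N$ be a compact subset of a manifold, and $Y$ a vector field with no zeros on the topological boundary of $N$. The \textit{index} $\ind(Y,N)$ is the sum of the Poincar\'e--Hopf indices in $N$ of any sufficiently close smooth approximation of $Y$ with isolated zeros. It vanishes if $Y$ has no zeros in $N$. If $N'\subseteq N$, both indices are defined, and $Y$ has no zeros in $N\setminus N'$, then $\ind(Y,N')=\ind(Y,N)$.

\subsubsection{Euler Characteristic}
Our sets may have cusps, so we use \v Cech cohomology $\check H^*$ with real coefficients. For a compact pair $L\subseteq N$ with $\check H^*(N,L)$ finite-dimensional, set $\chi(N,L)=\sum_j(-1)^j\dim\check H^j(N,L)$ and $\chi(N)=\chi(N,\emptyset)$. For a finite CW pair this is the usual $\chi(N)-\chi(L)$. We use three standard facts about compact pairs \cite[Ch.~6]{spanier}.
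\begin{enumerate}
    \item \underline{Excision}: an inclusion $(N',L')\subseteq(N,L)$ with $N'\setminus L'=N\setminus L$ induces an isomorphism.
    \item \underline{Continuity}: the cohomology of a nested intersection of pairs is the direct limit of their cohomologies.
    \item \underline{Vietoris--Begle}: a continuous surjection $\pi:\tilde N\to N$ with contractible fibers induces an isomorphism $\check H^*(N,L)\cong\check H^*(\tilde N,\pi^{-1}(L))$.
\end{enumerate}

\subsubsection{Poincar\'e--Hopf with an Exit Set}
The hypotheses of the next theorem make $(N,L)$ an index pair in the sense of Conley \cite{conley}. Its conclusion is the Poincar\'e--Hopf formula for the Conley index \cite{mccord}.

\begin{theo}[Conley, McCord]\label{theo:mccord}
Let $Y$ be a smooth vector field on a manifold, and $L\subseteq N$ compact sets. Suppose that trajectories starting in $L$ lie outside $N$ for all small $t>0$, that trajectories starting in $N\setminus L$ lie in $N$ for all small $t>0$, and that no trajectory contained in $N$ for all $t\in\R$ meets the boundary of $N$. Then $\check H^*(N,L)$ is finite-dimensional, and $\ind(-Y,N)=\chi(N,L)$.
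\end{theo}

\subsection{Gates}
Let $g_1,\dots,g_\ell$ be smooth functions on an open subset $\Oc$ of a manifold, and let $\sigma_1,\dots,\sigma_\ell\in\{+1,-1\}$. Define
\begin{align}
    \G=\{p\in\Oc: g_i(p)\geq0 \text{ for all } i\},\qquad \G_i=\G\cap g_i^{-1}(0),\qquad \G^-=\bigcup_{\sigma_i=-1}\G_i.
\end{align}
We think of the face $\G_i$ as an entrance if $\sigma_i=+1$ and as an exit if $\sigma_i=-1$. A vector $v$ at $p$ \textit{respects} $\G$ if
\begin{align}
    \sigma_i\,(dg_i)_p\,v\geq0\quad\text{for every $i$ with } p\in\G_i, \label{eq:respect}
\end{align}
and \textit{strictly respects} $\G$ if these inequalities are strict. A vector field $Z$ on $\Oc$ \textit{opposes} $\G$ if $-Z$ strictly respects $\G$ at every point.

\begin{defn}
The set $\G$, together with the data $(g_i,\sigma_i)$, is a \textit{gate} on $\Oc$ if some vector field opposes it. It is a \textit{gate for} $\Sigma=(\U,\M,F)$ if, in addition, $F(p,u)$ respects $\G$ for all $(p,u)\in\Oc\times\U$.
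\end{defn}

The non-strict barrier inequality \eqref{eq:respect} is required only on the face $\G_i$, and not on the rest of $g_i^{-1}(0)$. This is why a controllable system can have a gate. Faces may be tangent to one another. We allow $\ell=0$, which gives the \textit{trivial gate} $\G=\Oc$, $\G^-=\emptyset$; every vector field opposes it.

\subsection{Application to Zeros of Vector Fields}
We now show that the index inside a gate is determined by how the gate meets the certified set.

\begin{prop}\label{prop:index}
Let $X$ be a vector field and $h$ a smooth function on a manifold $\D$, and write $T_c=h^{-1}(\R_{\geq-c})$. Suppose $T_{c_0}$ is compact for some $c_0>0$, and $dh\,X>0$ outside $T_0$. Let $\G$ be a gate on $\D$ that $X$ respects. Then $\check H^*(T_0\cap\G,T_0\cap\G^-)$ is finite-dimensional. Further, if a vector field $Y$ strictly respects $\G$ and satisfies $dh\,Y>0$ on $h^{-1}(-c_0)$, then
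\begin{align}
    \ind(-Y,\,T_{c_0}\cap\G)=\chi(T_0\cap\G,\,T_0\cap\G^-). \label{eq:index}
\end{align}
\end{prop}
\begin{proof}
Write $N_c=T_c\cap\G$ and $L_c=T_c\cap\G^-$, and fix a vector field $Z$ opposing $\G$. For every $\epsilon>0$, the field $X-\epsilon Z$ strictly respects $\G$. In particular, a field $Y$ as in the statement exists.

First, we compute the index at level $c_0$. The hypotheses on $Y$ that we use are strict inequalities on compact subsets of $T_{c_0}$, so we may replace $Y$ by a smooth approximation without changing the index. At a point of $L_{c_0}$, some $g_i$ vanishes and is strictly decreasing, so the trajectory leaves $N_{c_0}$ at once. At a point of $N_{c_0}\setminus L_{c_0}$, each of the functions $h+c_0,g_1,\dots,g_\ell$ is positive or strictly increasing, so the trajectory remains in $N_{c_0}$ for a short time. At a boundary point of $N_{c_0}$, one of these functions vanishes and has nonzero derivative, so the trajectory leaves in forward or backward time. By Theorem~\ref{theo:mccord}, $\check H^*(N_{c_0},L_{c_0})$ is finite-dimensional and $\ind(-Y,N_{c_0})=\chi(N_{c_0},L_{c_0})$.

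Next, fix $0<c'<c\leq c_0$. We claim that the inclusion $(N_{c'},L_{c'})\subseteq(N_c,L_c)$ induces an isomorphism on cohomology. For small $\epsilon$, the field $X-\epsilon Z$ strictly increases $h$ on the compact set $h^{-1}([-c,-c'])$. Take a smooth, compactly supported field that is close enough to it on $T_c$ to do the same and to strictly respect $\G$ on $T_c$. Let $\varphi$ be its flow. As above, trajectories can leave $N_c$ only through $L_c$.

Set $E=N_{c'}\cup L_c$, and for $p\in N_c$ let $\tau(p)$ be the first time $t\geq0$ with $\varphi_t(p)\in E$. This time is finite, since $h$ increases at a rate bounded below on $N_c\setminus E$. The function $\tau$ is lower semicontinuous because $E$ is closed. Just after time $\tau(p)$, the trajectory of $p$ lies in the open set
\begin{align*}
    \{h>-c'\}\cup\bigcup_{\sigma_i=-1}\{g_i<0\},
\end{align*}
and so do nearby trajectories. A trajectory from $N_c$ that lies in this set at time $t$ has met $E$ by time $t$. Hence $\tau$ is also upper semicontinuous. It follows that $(s,p)\mapsto\varphi_{s\tau(p)}(p)$ is a deformation retraction of $N_c$ onto $E$ that fixes $E$. Since $E\setminus L_c=N_{c'}\setminus L_{c'}$, excision gives
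\begin{align*}
    \check H^*(N_c,L_c)\cong\check H^*(E,L_c)\cong\check H^*(N_{c'},L_{c'}),
\end{align*}
with both maps induced by inclusion. This proves the claim.

Finally, $(N_0,L_0)$ is the intersection of the pairs $(N_c,L_c)$ over $c>0$. By continuity, $\check H^*(N_0,L_0)\cong\check H^*(N_{c_0},L_{c_0})$, and \eqref{eq:index} follows.
\end{proof}

\section{Localized Obstructions for CBFs \& Stabilization}\label{sec:obstructions}
As in \cite{brockett,kk,desa}, we subtract a small field $Z$ from a hypothetical closed loop, and read each zero of the result as a solution of $F(p,u)=Z_p$. The new step is to count the zeros twice, once in a neighborhood of the target and once in a gate, and to compare the two counts.

\subsection{Compact Sets}
For a compact set $\A\subseteq\Oc$ and a gate $\G$ on $\Oc$, write $\chi_\G(\A)=\chi(\A\cap\G,\A\cap\G^-)$.

\begin{theo}\label{theo:local}
Let $\A$ be certifiable for $\Sigma=(\U,\M,F)$, and let $\G$ be a gate for $\Sigma$ on an open set $\Oc\supseteq\A$. Then $\chi(\A)$ and $\chi_\G(\A)$ are defined. For every neighborhood $\V\subseteq\Oc$ of $\A$, there is an $\epsilon_0>0$ such that the following hold for every vector field $Z$ that opposes $\G$ and satisfies $\norm{Z}<\epsilon_0$.
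\begin{enumerate}
    \item If $\chi_\G(\A)\neq0$, then $F(p,u)=Z_p$ for some $(p,u)\in(\V\cap\G)\times\U$.
    \item If $\chi_\G(\A)\neq\chi(\A)$, then $F(p,u)=Z_p$ for some $(p,u)\in(\V\setminus\G)\times\U$.
\end{enumerate}
\end{theo}
\begin{proof}
Let $X$, $h$, $\D$ and $\tilde\A$ be as in Definition~\ref{defn:cert}. Take an open neighborhood $\D'$ of $\tilde\A$ with compact closure in $\D\cap(\V\times\R^k)$, and a $c_0>0$ with $h<-c_0$ on the boundary of $\D'$. After replacing $\D$ by $\D'$, the set $T=h^{-1}(\R_{\geq-c_0})$ is compact.

Regard each $g_i$ as a function of $(p,z)$. This defines a gate $\tilde\G$ on $\D$. Since every input respects $\G$, the closed loop $X$ respects $\tilde\G$. Choose $\epsilon_0$ so that $dh\,(X-(v,0))>0$ on the compact set $h^{-1}(-c_0)$ whenever $\norm v<\epsilon_0$. For $Z$ as in the statement, $Y=X-(Z,0)$ strictly respects $\tilde\G$.

Apply Proposition~\ref{prop:index} to $\tilde\G$ and to the trivial gate. The projection $\tilde\A\to\A$ has convex fibers, and membership in $\tilde\G$ or $\tilde\G^-$ depends only on $p$. By the Vietoris--Begle theorem, $\chi_\G(\A)$ and $\chi(\A)$ are therefore defined, and
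\begin{align}
    \ind(-Y,T\cap\tilde\G)=\chi_\G(\A),\qquad \ind(-Y,T)=\chi(\A).
\end{align}
If the first index is nonzero, $Y$ has a zero in $T\cap\tilde\G$. If the two indices differ, $Y$ has a zero in $T\setminus\tilde\G$. At a zero $(p,z)$, the input $u=\kappa(p,z)$ satisfies $F(p,u)=Z_p$.
\end{proof}

For the trivial gate and a static controller, item (1) gives the conditions of \cite[Thms.~4, 5]{desa}.

\subsection{Equilibria}
When $\A$ is a point, the Euler characteristics can be read off directly.

\begin{cor}\label{cor:point}
Let $p^*$ be dynamically stabilizable with inputs in $\U$, and let $\G$ be a gate for $\Sigma$ on $\Oc$ with $p^*\in\G$. For every sufficiently small $Z$ opposing $\G$, the equation $F(p,u)=Z_p$ has a solution with $p\in\G$ if $p^*\notin\G^-$, and a solution with $p\in\Oc\setminus\G$ if $p^*\in\G^-$.
\end{cor}
\begin{proof}
The set $\A=\{p^*\}$ is certifiable, with $\chi(\A)=1$. We have $\chi_\G(\A)=1$ in the first case and $\chi_\G(\A)=0$ in the second. Apply Theorem~\ref{theo:local}.
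\end{proof}

\subsection{Examples}
\begin{example}[Euler characteristic zero]\label{ex:annulus}
Consider the unit-speed vehicle $(\dot x,\dot y)=(\cos(xu),\sin(xu))$, $u\in\R$, which loses steering authority on the line $x=0$. Let $\C$ be the closed disk of radius $5$ about $(1,0)$, with the open disk of radius $2$ about $(-1,0)$ removed. Where $x\neq0$, every direction is available. Where $\partial\C$ meets $x=0$, the only velocity is $(1,0)$, and it points strictly into $\C$. By compactness, any regular defining function of $\C$ is thus a strict CBF for a sufficiently steep linear $\alpha$. Since $\chi(\C)=0$, the conditions of \cite{kk,desa} do not apply.

The half-plane $\G=\{x\geq0\}$ is a gate for the system with $\G^-=\emptyset$, and $Z=(-\epsilon,0)$ opposes it. The set $\C\cap\G$ is contractible, so $\chi_\G(\C)=1$. For $0<\epsilon<1$, no velocity of the vehicle equals $Z$. By Theorem~\ref{theo:local}, $\C$ is not certifiable.
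\end{example}

\begin{example}[Positive systems]
Let $\dot p=B(u)p$ on $\R^n$, where each matrix $B(u)$, $u\in\U$, has nonnegative off-diagonal entries. The nonnegative orthant is a gate with no exit, and $Z=-\epsilon(1,\dots,1)$ opposes it. If the origin is dynamically stabilizable with inputs in $\U$, Corollary~\ref{cor:point} gives $u\in\U$ and $p\geq0$ with $B(u)p=Z$. Every entry of $p$ must then be positive, and this is the standard criterion for such a matrix $B(u)$ to be Hurwitz. So a dynamic stabilizer exists if and only if a constant input stabilizes. This extends to dynamic controllers a conclusion obtained in \cite{blanchini} from smooth homogeneous control Lyapunov functions.
\end{example}

In both examples the gate is forward invariant, so the system is not controllable. We next use a gate with an exit.

\section{A Controllable System with No Dynamic Stabilizer}\label{sec:main}
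Write $p=(x,y)\in\R^2$, and consider the single-input system
\begin{align}
    \dot p=f(p,u)=\begin{pmatrix}u^3\\ xu^2+u^6+y^2-x^7\end{pmatrix}+r(x,y,u),\qquad r=O\big(\norm{(x,y,u)}^{11}\big), \label{eq:sys}
\end{align}
where $r$ is any smooth map of the stated order at the origin. Let $V=x^2+xy+y^2$ and $\C_c=V^{-1}(\R_{\leq c})$.

\begin{theo}\label{theo:main}
Every system \eqref{eq:sys} has the following properties.
\begin{enumerate}
    \item It is continuously small-time locally controllable.
    \item It satisfies the index condition, and hence the conditions of Brockett and Coron.
    \item $V$ is a local control Lyapunov function with the small control property.
    \item A continuous time-periodic feedback that vanishes at $p=0$ asymptotically stabilizes the origin.
    \item It is not dynamically stabilizable. Further, there is a $\delta>0$ such that, with $\U=[-\delta,\delta]$ and for all small $c>0$, the function $c-V$ is a strict CBF but its safe set $\C_c$ is not certifiable.
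\end{enumerate}
In particular, the case $r=0$ answers Coron's question in the negative.
\end{theo}

We prove the items in order. Below, $\rho=\norm p$, the components of $f$ are $f^1$ and $f^2$, and all $O(\cdot)$ estimates are taken near the origin.

\subsection{Controllability}
We follow Coron's return method \cite{coronbook}, and linearize along a small loop through the origin.

\begin{lem}\label{lem:stlc}
System \eqref{eq:sys} is continuously small-time locally controllable.
\end{lem}
\begin{proof}
Fix $T>0$. The substitution $(x,y,u)=(\lambda^3\xi,\lambda^5\eta,\lambda\nu)$ gives
\begin{align}
    \dot\xi=\nu^3+\lambda^{-3}r^1,\qquad \dot\eta=\xi\nu^2+\lambda\nu^6+\lambda^5\eta^2-\lambda^{16}\xi^7+\lambda^{-5}r^2, \label{eq:scaled}
\end{align}
where the components $r^1,r^2$ of $r$ are evaluated at $(\lambda^3\xi,\lambda^5\eta,\lambda\nu)$. They vanish to order eleven in $\lambda$. Hence \eqref{eq:scaled} extends smoothly to $\lambda=0$, where it reads $\dot\xi=\nu^3$, $\dot\eta=\xi\nu^2$.

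First, we construct a loop for $\lambda=0$. Let $\beta\geq0$ be smooth and positive exactly on an interval $(t_0,t_1)$ with $0<t_0<t_1<T/4$. Set
\begin{align*}
    \bar\nu(t)=\beta(t)-\beta(t-\tfrac T4)-\beta(t-\tfrac T2)+\beta(t-\tfrac{3T}4),
\end{align*}
and let $(\bar\xi,\bar\eta)$ be the resulting trajectory from the origin. Then $\bar\xi(T/2)=\bar\xi(T)=0$. On the second half of $[0,T]$, both $\bar\nu$ and $\bar\xi$ repeat their values on the first half with the opposite sign. Thus $\bar\eta(T)=\int_0^T\bar\xi\bar\nu^2\,dt=0$.

Next, we show that the linearization along this loop is controllable by inputs in $C_c^\infty(0,T)$. If it were not, there would be a nonzero solution of the adjoint equation $\dot\psi_1=-\bar\nu^2\psi_2$, $\dot\psi_2=0$ with
\begin{align*}
    3\psi_1\bar\nu^2+2\psi_2\bar\xi\bar\nu=0\quad\text{on }[0,T].
\end{align*}
Divide by $\bar\nu$ on $(t_0,t_1)$ and let $t\to t_1$. This gives $\psi_2\bar\xi(t_1)=0$. Since $\bar\xi(t_1)>0$, we get $\psi_2=0$, and then $\psi_1=0$, a contradiction. So there are $\nu_1,\nu_2\in C_c^\infty(0,T)$ for which the endpoint reached under
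\begin{align}
    \nu=\bar\nu+a_1\nu_1+a_2\nu_2 \label{eq:input}
\end{align}
has invertible derivative with respect to $a=(a_1,a_2)$ at $a=0$. By the implicit function theorem, there is a smooth $a(\lambda,p',q')$, defined near and vanishing at $(0,0,0)$, for which \eqref{eq:input} steers \eqref{eq:scaled} from $p'$ to $q'$ in time $T$.

Finally, given small $(p,q)\neq(0,0)$, take $\lambda=(\norm p+\norm q)^{1/6}$. The rescaled points $p'$ and $q'$ are then $O(\lambda)$. The input $u_{p,q}=\lambda\nu$ steers $p$ to $q$, depends continuously on $(p,q)$, and tends uniformly to zero as $(p,q)\to(0,0)$.
\end{proof}

\subsection{The Index Condition}
\begin{lem}\label{lem:index}
Under the feedback $u=y$, the origin is an isolated zero of index $1$.
\end{lem}
\begin{proof}
For $s\in[0,1]$, let $X^s=(1-s)(y^3,-x^7)+sf(p,y)$. At a zero of $X^s$ near the origin, the first component gives $|y|^3=O(\rho^{11})$. The second then gives $|x|^7=O(y^2+\rho^{11})=O(\rho^{22/3})$. So both $|x|$ and $|y|$ are $o(\rho)$, uniformly in $s$, which is impossible for small $\rho>0$. Therefore $X^1$ has an isolated zero with the index of $(y^3,-x^7)$. This is the index of $(y,-x)$, which is $1$.
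\end{proof}

\subsection{A Quadratic Certificate \& a Periodic Controller}
\begin{lem}\label{lem:clf}
For each small $p\neq0$, there is a $u$ with $|u|=\rho^{1/3}$ and $dV_pf(p,u)<0$.
\end{lem}
\begin{proof}
Let $s=2x+y$, so that $dV=s\,dx+(2s-3x)\,dy$. Choose the sign of $u$ so that $su\leq0$. For small $\rho$,
\begin{align*}
    dV_pf(p,u)=-|s|\rho+(2xs-3x^2)\rho^{2/3}+O(\rho^3)\leq-\tfrac12|s|\rho-3x^2\rho^{2/3}+O(\rho^3).
\end{align*}
Since $\rho\leq3|x|+|s|$, one of $|x|$ and $|s|$ is at least $\rho/4$. The right side is thus negative for small $\rho>0$.
\end{proof}

A smooth control Lyapunov function with the small control property yields a time-periodic stabilizer \cite{coronrosier}. Here we can write one down.

\begin{lem}\label{lem:periodic}
The feedback $u=-\big(x+(2+\sin t+\cos t)\,y\big)^{1/3}$ makes the origin uniformly asymptotically stable.
\end{lem}
\begin{proof}
Let $e=x+(2+\sin t)y$, so that $u^3=-e-y\cos t$. Uniformly in $t$, the norm of $(e,y)$ is comparable to $\rho$, and $u=O(\rho^{1/3})$. Hence
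\begin{align*}
    \dot y=\big(e-(2+\sin t)y\big)\,|e+y\cos t|^{2/3}+O(\rho^2),\qquad \dot e=-e+O(\rho^{5/3}).
\end{align*}
Let $\mu(t)=(2+\sin t)|\cos t|^{2/3}$, with mean $\bar\mu>0$. Since $|e+y\cos t|^{2/3}$ differs from $|y\cos t|^{2/3}$ by at most $|e|^{2/3}$,
\begin{align*}
    e\dot e+y\dot y=-e^2-\mu(t)|y|^{8/3}+O\big(|e|^{2/3}\rho^2+\rho^3\big).
\end{align*}
We now average out $\mu$. The function $b(t)=\int_0^t(\mu-\bar\mu)$ is periodic, so $W=\frac12(e^2+y^2)+b(t)|y|^{8/3}$ is $C^1$ and comparable to $\rho^2$ near the origin. Using $\dot y=O(\rho^{5/3})$ and then Young's inequality,
\begin{align*}
    \dot W=-e^2-\bar\mu|y|^{8/3}+O\big(|e|^{2/3}\rho^2+\rho^3\big)\leq-\tfrac12e^2-\bar\mu|y|^{8/3}+O(\rho^3).
\end{align*}
For small $\rho$, this is at most a negative constant times $\rho^{8/3}$. So $W$ is a strict Lyapunov function.
\end{proof}

\subsection{The Obstruction}
Take $g_1=x^3+y$ with $\sigma_1=+1$, and $g_2=x^3-y$ with $\sigma_2=-1$. On a box $\Oc=(-\delta,\delta)^2$, these define the cusp
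\begin{align}
    \G=\{|y|\leq x^3\},\qquad \G^-=\{y=x^3,\ x\geq0\}. \label{eq:cusp}
\end{align}
Its lower edge is the entrance and its upper edge is the exit.

\begin{lem}\label{lem:gate}
For all small $\delta>0$, with $\Oc=(-\delta,\delta)^2$ and $\U=[-\delta,\delta]$, the following hold for every $\epsilon>0$.
\begin{enumerate}
    \item The cusp \eqref{eq:cusp} is a gate for \eqref{eq:sys}, and $Z=(0,-\epsilon)$ opposes it.
    \item Every solution $(p,u)\in\Oc\times\U$ of $f(p,u)=(0,-\epsilon)$ has $p\in\G$.
\end{enumerate}
\end{lem}
\begin{proof}
The two covectors $\sigma_i\,dg_i$ are $dy\pm3x^2dx$. Both take the value $\epsilon$ on $-Z$, so $Z$ opposes $\G$. On either face, $x\geq0$ and $y^2=x^6$, and so
\begin{align*}
    f^2\pm3x^2f^1\geq xu^2\big(1-3x|u|\big)+u^6+x^6-x^7-O\big(x^{11}+|u|^{11}\big).
\end{align*}
This is nonnegative for small $\delta$, which proves item (1).

Now suppose $f^1=0$ and $f^2<0$. The first equation gives $|u|^3=O(\rho^{11}+|u|^{11})$, so $u=O(\rho^{11/3})$. Therefore $f^2=y^2-x^7+O(\rho^8)$. For a constant $K$ independent of $\epsilon$, we get $y^2<x^7+K(x^8+y^8)$. For small $\delta$, this implies
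\begin{align*}
    \tfrac12y^2<x^7+Kx^8.
\end{align*}
The right side is nonpositive for small $x\leq0$, and at most $\frac12x^6$ for small $x>0$. We conclude that $x>0$ and $|y|<x^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
Items (1)--(4) are Lemmas~\ref{lem:stlc}--\ref{lem:periodic}. For item (5), fix $\delta\leq\frac12$ as in Lemma~\ref{lem:gate}, and suppose the system is dynamically stabilizable. Then the origin is dynamically stabilizable with inputs in $[-\delta,\delta]$. The origin lies in $\G^-$. By Corollary~\ref{cor:point}, for small $\epsilon>0$ the equation $f(p,u)=(0,-\epsilon)$ has a solution in $(\Oc\setminus\G)\times\U$. This contradicts Lemma~\ref{lem:gate}.

Now take $c>0$ so small that $\C_c\subseteq\Oc$ and that Lemma~\ref{lem:clf} applies on $\C_c$ with inputs in $\U$. By that lemma, $c-V$ is a strict CBF; at the origin one takes $u=0$. The scaling $(x,y)\mapsto(sx,s^3y)$, $s\in[0,1]$, maps $\G$ and $\G^-$ into themselves. For $(x,y)\in\G$,
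\begin{align*}
    \tfrac{d}{ds}V(sx,s^3y)=2sx^2+4s^3xy+6s^5y^2\geq2sx^2(1-2x^2)\geq0.
\end{align*}
The scaling therefore contracts each of $\C_c\cap\G$ and $\C_c\cap\G^-$ within itself to the origin. Hence $\chi_\G(\C_c)=0$, while $\chi(\C_c)=1$. By Theorem~\ref{theo:local}(2) and Lemma~\ref{lem:gate}, $\C_c$ is not certifiable.
\end{proof}

\subsection{Control-Affine Systems}
Because the obstruction applies to controllers of every order, it does not depend on the input entering nonlinearly.

\begin{cor}\label{cor:affine}
Let $n\geq3$ and $l=n-2$, and let $f$ be as in \eqref{eq:sys}. The single-input control-affine system
\begin{align}
    \dot p=f(p,z_1),\qquad \dot z_1=z_2,\quad\dots,\quad\dot z_{l-1}=z_l,\qquad\dot z_l=w \label{eq:affine}
\end{align}
on $\R^n$, which is polynomial when $r=0$, is continuously small-time locally controllable and satisfies the index condition. It is not dynamically stabilizable.
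\end{cor}
\begin{proof}
A dynamic stabilizer of order $k$ for \eqref{eq:affine} is one of order $k+l$ for \eqref{eq:sys}. By Theorem~\ref{theo:main}, none exists.

To steer $(p,\zeta)$ to $(q,\zeta')$, take $\lambda=(\norm{(p,\zeta)}+\norm{(q,\zeta')})^{1/6}$ in the proof of Lemma~\ref{lem:stlc}. Add to \eqref{eq:input} the polynomial of degree less than $2l$ whose derivatives of orders $0,\dots,l-1$ equal $\zeta/\lambda$ at time $0$ and $\zeta'/\lambda$ at time $T$. Its coefficients tend to zero with $\lambda$, so they may be included among the parameters of the implicit function theorem. Since $\bar\nu,\nu_1,\nu_2$ vanish near $0$ and $T$, the function $z_1=\lambda\nu$ has the required derivatives at both ends. The input $w=z_1^{(l)}$ then satisfies Definition~\ref{defn:stlc}.

For the index condition, take $w=\pm(z_1-y)$. Replacing $f(p,z_1)$ by $f(p,y+s(z_1-y))$, $s\in[0,1]$, does not change the zeros of the closed loop. At $s=0$, in the variables $(p;\,z_1-y,z_2,\dots,z_l)$, the resulting map is the product of the map in Lemma~\ref{lem:index} and a linear isomorphism. The origin is thus an isolated zero of index $\pm1$. Changing the sign of $w$ changes the sign of the index, so one choice gives $(-1)^n$.
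\end{proof}

The bound $n\geq3$ is sharp. By a theorem of Kawski \cite{kawski}, every analytic, single-input, control-affine system in the plane that is small-time locally controllable has a continuous static stabilizer.

\subsection{Comparison with Brockett's \& Coron's Conditions}
Table~\ref{tab:compare} compares the conditions for an equilibrium. The earlier conditions ask that $f(p,u)=Z_p$ have solutions near the target. The localized conditions also prescribe on which side of a barrier some solution must lie.

\begin{table}[ht]
\centering
\caption{Necessary conditions for dynamic stabilization of $p^*$.}
\label{tab:compare}
\smallskip
\begin{tabular}{|l|l|l|c|}
\hline
 & Perturbation & Requirement & Met by \eqref{eq:sys}\\
\hline\hline
Brockett \cite{brockett} & small, constant & a solution near $p^*$ & yes\\
Kvalheim--Koditschek \cite{kk} & small & a solution near $p^*$ & yes\\
Coron \cite{coron90} & none & \eqref{eq:coron} onto in stable homotopy & yes\\
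Corollary~\ref{cor:point}, $p^*\in\G^-$ & small, opposing $\G$ & a solution outside $\G$ & no\\
\hline
\end{tabular}
\end{table}

A finer homotopy invariant of the map \eqref{eq:coron} would not detect the obstruction. To see this, take $r=0$ and consider
\begin{align*}
    f_s(p,u)=\big(u^3,\ s(xu^2+u^6)+y^2-x^7\big),\qquad s\in[0,1].
\end{align*}
All of these maps have the same zero set, so $f_1=f$ and $f_0$ define homotopic maps \eqref{eq:coron}. However, $f_0$ is stabilized by the continuous static feedback $u=(y-x^3|x|)^{1/3}$. Indeed, without the term $y^2$ the closed loop is homogeneous for the weights $(1,4)$, and it is asymptotically stable by LaSalle's principle applied to $x^8/8+y^2/2$. The term $y^2$ has higher weighted degree, and so preserves asymptotic stability \cite{rosier}. Every necessary condition that depends only on the zero set of $f$ and the homotopy class of \eqref{eq:coron} is therefore satisfied by \eqref{eq:intro}.

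The periodic controller of Lemma~\ref{lem:periodic} is consistent with Proposition~\ref{prop:index}. With the phase as an additional state, the stable set is a circle, and both of the Euler characteristics that we compared are zero.

\section{Conclusion}\label{sec:conclusion}
We localized Brockett-like necessary conditions to regions bounded by one-way barriers. The resulting conditions hold for continuous, time-invariant controllers of any finite order whose certified set is compact and convex in the controller state. They show that continuous small-time controllability and Coron's condition do not imply dynamic stabilizability, even for polynomial single-input control-affine systems. We do not claim that the localized conditions are sufficient in general. Our example also has a degenerate linearization, and so leaves open whether Coron's question has a positive answer when $df_{(0,0)}$ is surjective. Since gates are defined by pointwise inequalities, a natural next step is to search for them automatically alongside CBFs, as certificates that a proposed safe set cannot be enforced.

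\end{document}
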